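\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{A short proof of predefined-time convergence for controllers
redesigned with time-varying gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-varying gains can turn a stabilizing controller for a perturbed chain of
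integrators into one that meets a given deadline. Aldana-L\'opez, Seeber,
Haimovich and G\'omez-Guti\'errez gave such a redesign, together with its
settling-time function, for controllers of any order that satisfy a robustness
and a decay condition. We give a short proof of their theorem by
differentiating a single scalar signal, with no auxiliary lemmas. Convergence by
the deadline and the settling-time formula, with two small corrections, are
proved for all parameters for which the controller is defined. Lyapunov
stability is proved when the gain is bounded, or when the scaling exponent
$\rho$ and the order $n$ satisfy $\rho\ge n-1$. In the remaining case the
original stability claim is false in general: we give a counterexample and a
necessary and sufficient condition.
\end{abstract}

\section{Introduction}

A controller that works under a time constraint has to bring the state to the
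origin by a deadline $T_c$, whatever the initial condition. Autonomous
fixed-time controllers provide a bound on the settling time that is independent
of the initial condition~\cite{Polyakov}. Prescribed-time controllers enforce
the deadline through a gain that diverges at $T_c$~\cite{Song}. The main theorem
of Aldana-L\'opez, Seeber, Haimovich and
G\'omez-Guti\'errez~\cite[Theorem~1]{ASHG} connects the two approaches. It
redesigns any admissible controller for a chain of $n$ integrators by means of a
gain $\kappa(t)$ and an exponent $\rho\in[0,n]$. The gain is bounded when a
finite settling-time bound for the original controller is used in the design.

Some proofs of results of this type transform the whole state. The proof
in~\cite{ASHG} differentiates a time-varying matrix change of coordinates and
reduces the outcome with two lemmas: a similarity to companion form, and a pair
of identities for the gain matrix. Its predecessor~\cite{Gomez}, for $\rho=0$,
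scales the state and then passes to controller canonical form using a
controllability matrix and a characteristic polynomial. The scaling for $\rho=n$
appears in the work of Chitour, Ushirobira and Bouhemou~\cite{Chitour}, who
design the feedback directly for the scaled system.

Other proofs start from the first state $x_1$. Song et al.~\cite{Song}
differentiate a weighted $x_1$ in the original time. Shakouri and Assadian
reparametrize the unweighted $x_1$, which corresponds to $\rho=0$. They work
with Stirling numbers~\cite{SAlinear} or, for general time scales, with Fa\`a di
Bruno's formula and its version for inverse functions~\cite{SAframework}.

In this note we differentiate $\kappa^\rho x_1$ in the new time, and never
compute the coefficients of its derivatives. The product rule generates them by
the very recursion that defines the controller of~\cite{ASHG}. The closed loop
and the auxiliary system are then the same scalar equation up to a positive
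factor, which is identity~\eqref{eq:key} below. No similarity transformation,
characteristic polynomial or combinatorial formula is needed. The ingredients
are known: the scaled variables are those of~\cite{Chitour,Gomez,ASHG}, and
differentiating an output until the input appears is the standard device of
feedback linearization~\cite[Chapter~13]{Khalil}, combined with changes of time
in the theory of flat systems~\cite{Fliess}. Our contribution is the resulting
short proof.

We also treat two points that the proof in~\cite{ASHG} passes over. The first is
the limit of the state at $T_c$ when the gain diverges, which we derive from the
hypotheses of~\cite{ASHG}. The second is Lyapunov stability. It holds if the
gain is bounded or $\rho\ge n-1$, but it can fail otherwise, and we determine
exactly when it does. Two small corrections to the settling-time formula are
recorded in Remark~\ref{rem:formula}.

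Section~\ref{sec:example} shows the idea on a double integrator.
Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:main} contains
the theorem and its proof, followed by the discussion of stability under an
unbounded gain, on which the proof does not depend.

\medskip\noindent\textbf{Notation:}
The standard basis of $\mathbb{R}^n$ is $\bb_1,\dots,\bb_n$, and $\J$ is the
shift matrix, $\J\x=(x_2,\dots,x_n,0)^T$. A dot is a derivative in the time $t$.
Primes and superscripts $(k)$ are derivatives in the auxiliary time $\tau$.

\section{Motivating Example}\label{sec:example}

Let $\dot x_1=x_2$ and $\dot x_2=u+d$. Introduce a time $\tau$ whose rate
$\kappa=\mathrm{d}\tau/\mathrm{d}t$ satisfies $\kappa'=\alpha\kappa$, and put
$s=\kappa^2x_1$. Then
\[
s'=2\alpha\kappa^2x_1+\kappa x_2,\qquad
s''=4\alpha^2\kappa^2x_1+3\alpha\kappa x_2+u+d .
\]
The input $u=v(s,s')-4\alpha^2\kappa^2x_1-3\alpha\kappa x_2$ therefore gives
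$s''=v(s,s')+d$. In the time $\tau$, the signal $s$ is a perturbed double
integrator under the controller $v$, and $\x$ vanishes exactly when $(s,s')$
does. For $\alpha=1/2$ this is the controller of the second-order example
in~\cite{ASHG}. The general proof is the same calculation.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

\subsection{Fixed-time stability and settling-time function}

Disturbances are measurable, and feedback laws are measurable and locally
bounded. Solutions are taken in the sense of Filippov~\cite{Filippov} and start
at time $0$. They need not be unique.

\begin{definition}
The \emph{settling time} of a solution $\x$ is
$\inf\{\xi\ge0:\x(t)=0\text{ for all }t\ge\xi\}$, where $\inf\emptyset=\infty$.
The \emph{settling-time function} $T(\x_0)$ is its supremum over all admissible
disturbances and all solutions with $\x(0)=\x_0$.
\end{definition}

This agrees with the definition in~\cite{ASHG} under the conventions made there,
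namely that solutions are unique in forward time and the origin is an
equilibrium.

\begin{definition}
The origin is \emph{stable} if for each $\epsilon>0$ there is $\delta>0$ such
that $\|\x(0)\|\le\delta$ implies $\|\x(t)\|\le\epsilon$ for all $t\ge0$. It is
\emph{asymptotically stable} if, in addition, all solutions extend to
$[0,\infty)$ and tend to zero. It is \emph{fixed-time stable} if, furthermore,
$T$ is bounded.
\end{definition}

One may let $\delta$ depend on the disturbance or require that it does not. Our
arguments hold under either convention, provided the same one is used in
hypotheses and conclusions.

\subsection{Problem Statement}

Given $T_c>0$, the task is to obtain $T(\x_0)\le T_c$ for every $\x_0$ in the
system
\begin{equation}\label{eq:plant}
\dot\x=\J\x+\bb_n(u+d(t)),\qquad |d(t)|\le\Delta,\qquad
u=\begin{cases}\phi(\x,t),&t<T_c,\\ w(\x),&t\ge T_c.\end{cases}
\end{equation}
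As in~\cite{ASHG}, $w$ is a given controller that holds the state at the origin
against every such $d$, so only $\phi$ has to be designed. Solutions on
$[0,T_c)$ and on $[T_c,\infty)$ are joined by continuity.

The design has parameters $\alpha\ge0$, $\rho\in[0,n]$ and $T_f\in(0,\infty]$,
with $T_f<\infty$ if $\alpha=0$. The auxiliary time and the gain are defined by
\begin{equation}\label{eq:clock}
\kappa_0=\frac1{T_c}\int_0^{T_f}e^{-\alpha r}\,\mathrm{d}r,\qquad
t=\psi(\tau)=\frac1{\kappa_0}\int_0^\tau e^{-\alpha r}\,\mathrm{d}r,\qquad
\kappa=\frac{\mathrm{d}\tau}{\mathrm{d}t}=\kappa_0e^{\alpha\tau}.
\end{equation}
Thus $\psi$ is an increasing homeomorphism from $[0,T_f]$ onto $[0,T_c]$. For
$\alpha>0$ and $\eta=1-e^{-\alpha T_f}$, we recover the expressions
of~\cite{ASHG}:
\[
\psi(\tau)=\eta^{-1}T_c(1-e^{-\alpha\tau}),\qquad
\kappa(t)=\frac{\eta}{\alpha(T_c-\eta t)} .
\]
For $\alpha=0$ we get their limits, in particular $\kappa=T_f/T_c$. For the
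excluded pair $\alpha=0$, $T_f=\infty$, the gain is undefined. Notice that
$\kappa$ is bounded on $[0,T_c)$ if and only if $T_f<\infty$.

\section{Main Result: A scalar proof for arbitrary order}\label{sec:main}

The controller $v$ to be redesigned acts on the auxiliary system
\begin{equation}\label{eq:aux}
\z'=\J\z+\bb_n\bigl(v(\z)+\pi(\tau)\bigr).
\end{equation}
For $0<\theta\le1$, let $\Pi_\theta$ be the set of disturbances with
$|\pi(\tau)|\le\theta\Delta e^{-\alpha(n-\rho)\tau}$, and let $\cT_\theta$ be
the settling-time function of~\eqref{eq:aux} for this set. Clearly
$\cT_\theta\le\cT_1$.

\begin{definition}[\cite{ASHG}]
The controller $v$ is \emph{admissible} if, for the disturbances $\pi\in\Pi_1$,
\begin{enumerate}
\item[(i)] the origin of~\eqref{eq:aux} is asymptotically stable, and
$\cT_1\le T_f$;
\item[(ii)] every solution satisfies $e^{\alpha(i-1-\rho)\tau}z_i(\tau)\to0$ as
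$\tau\to\infty$, for $i=1,\dots,n$.
\end{enumerate}
\end{definition}

\begin{theorem}[{\cite[Theorem~1]{ASHG}, corrected}]\label{thm:main}
Let $v$ be admissible, let $\beta\ge\kappa_0^{\rho-n}$, and put
$\theta=\kappa_0^{\rho-n}/\beta$. Define
\[
\M=\J+\alpha\diag(\rho,\rho-1,\dots,\rho-n+1),\qquad
\K(t)=\diag(\kappa^{-\rho},\kappa^{1-\rho},\dots,\kappa^{n-1-\rho}),
\]
and let $\Q$ be the matrix with rows
$\bb_1^T,\bb_1^T\M,\dots,\bb_1^T\M^{n-1}$. Consider~\eqref{eq:plant} with
\begin{equation}\label{eq:phi}
\phi(\x,t)=\beta\kappa^{n-\rho}\bigl[v(\Q\y)-\bb_1^T\M^n\y\bigr],
\qquad \y=\beta^{-1}\K(t)^{-1}\x .
\end{equation}
\begin{enumerate}
\item[(a)] Every solution extends to $[0,\infty)$ and vanishes for $t\ge T_c$,
and
\begin{equation}\label{eq:T}
T(\x_0)=\psi\Bigl(\cT_\theta\bigl(\beta^{-1}\Q\K(0)^{-1}\x_0\bigr)\Bigr)\le T_c .
\end{equation}
\item[(b)] If $T_f<\infty$ or $\rho\ge n-1$, the origin is fixed-time stable.
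\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: one scalar equation.}
Let $x_1$ be any function on $[0,T_c)$ with a locally absolutely continuous
derivative of order $n-1$, and let $x_2,\dots,x_{n+1}$ be its successive
derivatives in $t$. Put $y_i=\beta^{-1}\kappa^{\rho+1-i}x_i$, so that
$\y=(y_1,\dots,y_n)^T$. As $\kappa'=\alpha\kappa$ and $x_i'=x_{i+1}/\kappa$, the
product rule gives, almost everywhere,
\[
y_i'=\alpha(\rho+1-i)\,y_i+y_{i+1}\quad(i\le n),
\qquad\text{that is,}\qquad \y'=\M\y+\bb_ny_{n+1}.
\]
Since $\M$ is $\J$ plus a diagonal matrix, the row $\bb_1^T\M^k$ with $k<n$ has
a one in position $k+1$ and zeros after it. Hence $\Q$ is invertible, and
repeated differentiation of $s=y_1$ meets $y_{n+1}$ only at the $n$-th step:
\[
s^{(k)}=\bb_1^T\M^k\y\quad(k<n),\qquad s^{(n)}=\bb_1^T\M^n\y+y_{n+1}.
\]
Thus $\z:=(s,s',\dots,s^{(n-1)})^T=\Q\y$, and by~\eqref{eq:phi}
\begin{equation}\label{eq:key}
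\boxed{\;s^{(n)}-v(\z)=\beta^{-1}\kappa^{\rho-n}
\bigl(\dot x_n-\phi(\x,t)\bigr).\;}
\end{equation}
The same identity holds for the Filippov sets of $v$ and $\phi(\cdot,t)$,
because these functions differ only by an invertible linear substitution, a
positive factor and a linear term.

The map $x_1\mapsto s=\beta^{-1}\kappa^\rho x_1$ is a bijection onto the
functions of the same regularity on $[0,T_f)$, and the factor in~\eqref{eq:key}
equals $\theta e^{-\alpha(n-\rho)\tau}$. So~\eqref{eq:key} matches the solutions
of~\eqref{eq:plant} on $[0,T_c)$ one to one with those of~\eqref{eq:aux} on
$[0,T_f)$, where $\pi=\theta e^{-\alpha(n-\rho)\tau}d$ ranges over the
restrictions of $\Pi_\theta$. This also holds on shorter intervals, so by (i) no
solution escapes before $T_c$.

\emph{Step 2: the limit at $T_c$.}
Put $\lambda=\alpha(n-1-\rho)$. From $\x=\beta\K\Q^{-1}\z$
and~\eqref{eq:clock},
\begin{equation}\label{eq:bound}
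\|\x(t)\|\le Ce^{\lambda\tau}\|\z(\tau)\|,
\end{equation}
where $C$ depends only on the parameters. By (i), $\z(\tau)\to0$ as
$\tau\to T_f$. If $T_f<\infty$ or $\rho\ge n-1$, then $e^{\lambda\tau}$ is
bounded on $[0,T_f)$, so $\x(t)\to0$ as $t\to T_c$. Otherwise $T_f=\infty$ and
$\lambda>0$, and by (ii) the function
$m(\tau)=\sup_{r\ge\tau}e^{\lambda r}|z_n(r)|$ decreases to zero. Using
$z_i(\tau)=-\int_\tau^\infty z_{i+1}(r)\,\mathrm{d}r$ for $i=n-1,\dots,1$ in
turn, we get
\begin{equation}\label{eq:tail}
e^{\lambda\tau}|z_i(\tau)|\le\lambda^{i-n}m(\tau),\qquad i=1,\dots,n,
\end{equation}
and again $\x(t)\to0$. In both cases $w$ keeps $\x$ at zero from $T_c$ on.

\emph{Step 3: conclusion.}
We have $\x(\psi(\tau))=0$ if and only if $\z(\tau)=0$, for $\tau<T_f$. The
settling times of $\x$ and $\z$ are at most $T_c$ and $T_f$, so $\psi$ maps the
latter to the former. Taking suprema gives~\eqref{eq:T}. Under the hypothesis of
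(b), the factor in~\eqref{eq:bound} is bounded and $\z(0)$ is linear in $\x_0$,
so stability passes from $\z$ to $\x$.
\end{proof}

The three regimes described in~\cite{ASHG} can be read off from~\eqref{eq:T} and
$\kappa=\kappa_0e^{\alpha\tau}$.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let
$\z_0=\beta^{-1}\Q\K(0)^{-1}\x_0$.
\begin{enumerate}
\item If $\cT_\theta(\z_0)=\infty$, then $T(\x_0)=T_c$ and the gain diverges at
that time.
\item If $\cT_\theta(\z_0)<\infty$, then
$\kappa\le\kappa_0e^{\alpha\cT_\theta(\z_0)}$ on $[0,T(\x_0))$.
\item If $T_f<\infty$, then $\kappa\le\kappa_0e^{\alpha T_f}$ on $[0,T_c)$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:formula}
The hypotheses and the controller above are those of~\cite{ASHG}, where $\M$ is
written $\J-\alpha\mathbf{D}_\rho$. Formula~\eqref{eq:T} differs from the
printed one in two details. First, the printed formula has $\K(0)$ in place of
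$\K(0)^{-1}$, although the coordinate change in its proof has the inverse.
Second, equality requires the auxiliary settling time to be taken over the
disturbances that actually arise, namely $\Pi_\theta$. One has
$\cT_\theta=\cT_1$ if $\Delta=0$ or $\beta=\kappa_0^{\rho-n}$; in general
$\cT_1$ gives only an upper bound. Both details matter already for
$n=\rho=\alpha=\Delta=1$, $T_f=\infty$ and $v(z)=-2\sign z$, where $\K(0)=T_c$
and $\cT_\theta(z_0)=|z_0|/(2-\theta)$.
\end{remark}

\begin{remark}
Part (a) uses the convergence of the auxiliary solutions but not their
stability, and it uses (ii) only for $i=n$. In part (b), if $w$ is
asymptotically stabilizing, estimate~\eqref{eq:bound} also gives asymptotic
stability from any later initial time, because $\pi(\tau_0+\cdot)\in\Pi_1$
whenever $\pi\in\Pi_1$ and $\tau_0\ge0$.
\end{remark}

\subsection{Lyapunov stability under an unbounded gain}

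The statement in~\cite{ASHG} asserts fixed-time stability also when $T_f=\infty$
and $\rho<n-1$. Convergence by $T_c$ does hold in this case, by
Theorem~\ref{thm:main}(a). Stability may fail, even with no disturbance and a
locally Lipschitz $v$. The failure occurs at the fixed initial time $0$, so it
is different from the lack of uniformity in the initial time studied
in~\cite[Proposition~3]{ASHG}.

\begin{example}\label{ex:counter}
Take $n=2$, $\rho=\Delta=0$, $\alpha=\beta=T_c=1$ and $T_f=\infty$, so that
$\x=(z_1,e^\tau z_2)^T$. Let
\[
v(\z)=-5z_2-6\min\{z_1,\ |z_2|+z_1^4\}.
\]
Outside the sector $S=\{|z_2|<z_1\}$, system~\eqref{eq:aux} is linear with
eigenvalues $-2$ and $-3$. Inside $S$ the minimum exceeds $|z_2|$, so
$z_2'<-|z_2|$. Therefore $z_1+z_2$ decreases and $z_1-z_2$ increases in $S$.

\emph{The controller is admissible.}
During a stay in $S$, the norm $\|\z\|_\infty=z_1$ at most doubles: it grows
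only while $z_2>0$, and then it lies below the decreasing quantity $z_1+z_2$.
The stay is finite. Indeed, while $z_2>0$, the coordinate $z_1$ increases, so
$z_2'\le-6\min\{z_1,z_1^4\}$ is bounded above by a negative constant. Hence
$z_2$ becomes negative, after which $|z_2|$ grows at least exponentially. Since
$z_1-z_2$ increases, the solution leaves $S$ at a point $(a,-a)$ with $a>0$. The
linear solution from that point satisfies
$z_1+z_2=2a(e^{-3r}-e^{-2r})\le0$ after a time $r\ge0$, so it never returns to
$S$. Every solution thus consists of at most two linear arcs and one arc in $S$.
It follows that the origin is stable and that each solution is $O(e^{-2\tau})$.
This gives (i) and (ii).

\emph{The closed loop is unstable.}
Start from $\x_0=\z(0)=(\epsilon,0)^T$ with $\epsilon>0$. Until the solution
leaves $S$, we have $z_1\le\epsilon$, and $p=-z_2\ge0$ satisfies
$p'\le p+6\epsilon^4$. Hence $p\le6\epsilon^4e^\tau$. At the exit time,
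$2p=z_1-z_2\ge\epsilon$, and so
\[
|x_2|=e^\tau p\ge\frac{p^2}{6\epsilon^4}\ge\frac1{24\epsilon^2}.
\]
The right-hand side is unbounded as $\epsilon\to0$.
\end{example}

What admissibility lacks is control of the weighted signal in (ii) for small
initial conditions.

\begin{proposition}
In the setting of Theorem~\ref{thm:main}, let $T_f=\infty$, $\rho<n-1$ and
$\lambda=\alpha(n-1-\rho)$. The origin of~\eqref{eq:plant} is fixed-time stable
if and only if the solutions of~\eqref{eq:aux} with $\pi\in\Pi_\theta$ satisfy
\begin{equation}\label{eq:criterion}
\sup_{\tau\ge0}e^{\lambda\tau}|z_n(\tau)|\to0\qquad\text{as }\z(0)\to0,
\end{equation}
with the same uniformity in the disturbance as in the definition of stability.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:main}(a), only stability is in question. Sufficiency follows
from~\eqref{eq:bound} and~\eqref{eq:tail}. For necessity, let
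$N=\sup_t|x_n(t)|$. Integrating backwards from $\x(T_c)=0$ gives
$|x_i(t)|\le(T_c-t)^{n-i}N$. Since $\kappa=1/(\alpha(T_c-t))$, we obtain
\[
\kappa_0^{n-1-\rho}e^{\lambda\tau}|y_i|
=\beta^{-1}\kappa^{n-i}|x_i|\le\beta^{-1}\alpha^{i-n}N .
\]
As $\z=\Q\y$, the supremum in~\eqref{eq:criterion} is at most a constant times
$N$. Stability makes $N$ tend to zero with the initial condition.
\end{proof}

In particular, every admissible linear $v$ with $\Delta=0$ yields fixed-time
stability. In that case $z_n(\tau)$ is linear in $\z(0)$,
so~\eqref{eq:criterion} follows from (ii) applied to the initial conditions
$\bb_1,\dots,\bb_n$.

\section{Conclusion}

The redesign of~\cite{ASHG} makes the signal $\beta^{-1}\kappa^\rho x_1$ obey
the auxiliary equation in the time $\tau$. This one identity and an elementary
estimate give convergence by $T_c$ and the settling-time function for every
admissible controller. They also give fixed-time stability if the gain is
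bounded or $\rho\ge n-1$. In the remaining case, fixed-time stability is
equivalent to~\eqref{eq:criterion}, which admissibility alone does not
guarantee.

\end{document}
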